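# Verifying block-sparsity recovery for random matrices with long blocks: a lower bound under the bipartite planted clique conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subgaussian sensing matrix with $p$ blocks of length $n$ recovers all $k$-block-sparse signals from $m=O(k(n+\log p))$ measurements. The computable performance analysis of Tang and Nehorai asks for $k$ times as many. Assuming the bipartite planted clique conjecture of Brennan and Bresler, we show that for long blocks no polynomial-time analysis avoids this loss.

Let $r=m/n$, let $n$ be of the order of a positive rational power of $r$, and let $p\ge r^2$ be polynomial in $r$. If $k/\sqrt r\to\infty$, then every polynomial-time sufficient condition for exact block-$\ell_1$ recovery fails with probability tending to one. This holds for Gaussian and Bernoulli matrices, and for i.i.d. entries with a finite fourth moment and an efficiently computable quantile transform. For subgaussian entries every $k=O(\sqrt r)$ can be verified, so the order $\sqrt{m/n}$ is exact. For the block restricted isometry property, the same threshold holds as soon as $p\ge r^\gamma$ for some $\gamma>1$.

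**Keywords:** Block-sparsity recovery · Compressive sensing · Verifiable conditions · Average-case complexity

## 1 Introduction

Block-sparsity recovery reconstructs a signal $x\in\mathbb R^{np}$ from $y=Ax$, where $A\in\mathbb R^{m\times np}$ and at most $k$ of the $p$ blocks of $x$ are non-zero. For subgaussian $A$, block-$\ell_1$ minimization succeeds once $m$ is of order $k(n+\log p)$ [8, 13]. Up to the argument of the logarithm, this many measurements are necessary [1]. Such results concern a random matrix and do not certify the particular matrix that has been drawn.

Tang and Nehorai [14] address this with goodness measures that can be bounded by semidefinite programming. Their probabilistic analysis gives two rates. The block $\ell_1$-constrained minimal singular value $\rho_s$, for which they give no algorithm, is bounded away from zero when $m\gtrsim s(n+\log p)$. For the measures that they compute, the requirement is $m\gtrsim s^2(n+\log p)$. With long blocks and $r=m/n$, a random matrix therefore recovers on the order of $r$ blocks, while the computable analysis reaches only $\sqrt r$.

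We ask whether a better algorithm could remove the term $s^2n$. Known lower bounds leave this open. Juditsky, Kılınç Karzan, Nemirovski, and Polyak [9, Proposition 5.3] prove a limit of order $\sqrt{m/n}$, but only for one family of linear certificates. Worst-case hardness results such as [15, 18] do not concern typical matrices.

The closest work treats the restricted isometry property (RIP) for $n=1$. Koiran and Zouzias [10] connect its certification to planted cliques. Wang, Berthet, and Plan [17] prove conditional average-case hardness at sparsity polynomially above $\sqrt m$. Ding, Kunisky, Wein, and Bandeira [7] give low-degree evidence for the running time above $\sqrt m$. Placing one column of such an instance in each block yields a barrier at $k\approx\sqrt m$, which is too large by the factor $\sqrt n$. When $n\ge r$ this barrier says nothing, because no matrix recovers $\sqrt m\ge r$ blocks.

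Our contributions are as follows. All lower bounds assume the bipartite planted clique conjecture [5], polynomially bounded sizes, and $n\asymp r^\beta$ for a rational $\beta>0$.

- For $p\ge r^2$, exact recovery cannot be verified in polynomial time once $k/\sqrt r\to\infty$, however slowly. The semidefinite program of [14] thus attains the optimal order.
- The obstruction applies to the recovery property itself. It therefore covers every sufficient condition, every computable lower bound on $\rho_s$, and block-$\ell_1$ stability guarantees for arbitrary decoders.
- For $p\ge r^\gamma$ with rational $1<\gamma<2$, we obtain the weaker barrier $r^{(3-\gamma)/2}$ for recovery, and the exact barrier $\sqrt r$ for the block RIP.

The proof hides, in many blocks, a direction that is weakly correlated with the image of one $k$-block-sparse signal. Averaging these directions reproduces that image at a smaller block-$\ell_1$ cost. An $m\times n$ block with unit-variance entries can hide a rank-one term of squared norm about $\sqrt{mn}$. The averaging needs squared norm about $m/k$, and the two quantities meet at $k=\sqrt{m/n}$.

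Several ingredients have earlier sources. Encoding a clique as a spike goes back to Berthet and Rigollet [4]. Brennan and Bresler [5] use second moments of an unbalanced bipartite instance, and we use higher moments in the same spirit. Central limit theorems for such moment tensors are studied in [12]. Spreading a spike by an orthogonal map is a form of reflection cloning [6]. Absorbing a residual into fresh columns is the quotient property of [19].

Section 2 defines the verification problem and states the conjecture. Section 3 gives the bounds, Section 4 constructs the hard matrices, and Section 5 concludes. The proofs are in the Appendix.

## 2 Notations, Measurement Model, and Verification Problem

Vectors are split into blocks $z_i\in\mathbb R^n$. We write $\|z\|_{\mathrm b1}=\sum_i\|z_i\|_2$, and $\|z\|_{\mathrm b0}$ for the number of non-zero blocks. The restriction of $z$ to a set $S$ of blocks is $z_S$, and $A_i$ and $A_S$ are the corresponding submatrices. The norms $\|\cdot\|_4$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_2$ of a matrix is its spectral norm.

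Asymptotics refer to an integer $r\to\infty$. The sizes $n$, $p\ge r$, and $k\le p$ are polynomially bounded functions of $r$, computable in time polynomial in $r$, and $m=rn$. The symbols $\asymp$ and $\gtrsim$ hide constants independent of $r$. We use $O_{\mathbb P}$ and $o_{\mathbb P}$ for bounds in probability. As is customary for average-case reductions, algorithms may draw Gaussian variables and perform real arithmetic, including square roots.

The entries of $A$ are i.i.d. from a fixed law $\mathcal D$ with mean zero, variance one, and finite fourth moment. We write $A\sim\mathcal D$. Let $f$ be the non-decreasing quantile transform with $f(g)\sim\mathcal D$ for $g\sim\mathcal N(0,1)$. We assume that $f$ can be evaluated in polynomial time. The Gaussian and Bernoulli ensembles have $f(x)=x$ and $f(x)=\operatorname{sign}x$.

Block-$\ell_1$ minimization recovers every $k$-block-sparse signal exactly if and only if [13]

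$$\|z_S\|_{\mathrm b1}<\|z_{S^c}\|_{\mathrm b1}\quad\text{for all } z\in\operatorname{Ker}(A)\setminus\{0\},\ |S|\le k. \tag{1}$$

Our lower bound applies even to the following weaker requirement.

**Definition 1.** Let $\Lambda\ge1$. A *$(k,\Lambda)$-verifier* is a randomized polynomial-time algorithm that accepts a matrix $A$ only if

$$\|z_S\|_{\mathrm b1}\le\Lambda\|z_{S^c}\|_{\mathrm b1}\quad\text{for all } z\in\operatorname{Ker}(A),\ |S|\le k. \tag{2}$$

We use three quantities:

$$\rho_s(A)=\min_{0<\|z\|_{\mathrm b1}^2\le s\|z\|_2^2}\frac{\|Az\|_2}{\|z\|_2},\qquad 
\delta_k(A)=\max_{|S|\le k}\Big\|\frac1mA_S^TA_S-I\Big\|_2,$$

$$\frac1{s_*(A)}=\max_i\min_{H_i}\max_j\big\|\mathbf 1_{i=j}I_n-H_i^TA_j\big\|_2 .$$

The last is the semidefinite bound of [14, Proposition 2]. Each of the conditions $2k<s_*$ [14] and $\delta_{2k}<\sqrt2-1$ [8] implies (1).

A bipartite graph is represented by a sign matrix $B\in\{\pm1\}^{N_1\times N_2}$. Under the *null law*, its entries are independent and uniform. Under the *planted law*, we draw $B$ from the null law, choose $K_1$ rows and $K_2$ columns uniformly, and set all entries in their intersection to $+1$.

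**Conjecture 1 (bipartite planted clique [5]).** Let $N_1,N_2,K_1,K_2$ be polynomial-time computable sequences. Suppose that $N_1$ and $N_2$ lie between fixed positive powers of $r$, that $K_1=o(\sqrt{N_1})$, and that $K_2=o(\sqrt{N_2})$. Then the acceptance probabilities of any randomized polynomial-time algorithm under the null and planted laws differ by $o(1)$.

We use the conjecture with $N_2$ a large power of $N_1$. We do not derive this unbalanced case from the planted clique conjecture for ordinary graphs.

## 3 Bounds on the Verifiable Block-Sparsity Level

We first record what can be verified. Part 1 below is the usual block-coherence argument. Part 2 is the block version of the enumeration algorithm of [10]. The proof is in Appendix 6.1.

**Proposition 1.** *Suppose that $\mathcal D$ is subgaussian, $n\ge\log p$, and $A\sim\mathcal D$.*

1. *With probability $1-o(1)$, $s_*(A)\gtrsim\sqrt r$.*
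2. *For every constant $C$ and $k\le C\sqrt r$, there is a polynomial-time sufficient condition for (1) that $A$ satisfies with probability $1-o(1)$.*

The main result is a converse, proved in Appendix 6.6.

**Theorem 1.** *Assume Conjecture 1. Let $\beta>0$ and $\gamma\in(1,2]$ be rational, and fix $\Lambda\ge1$. Suppose that*

$$n\asymp r^\beta,\qquad p\ge r^\gamma,\qquad \frac{k}{r^{(3-\gamma)/2}}\to\infty .$$

*Then every $(k,\Lambda)$-verifier accepts $A\sim\mathcal D$ with probability $o(1)$.*

For $\gamma=2$, the condition on $k$ reads $m=o(k^2n)$. This case has the following consequences, proved in Appendix 6.7.

**Corollary 1.** *Assume Conjecture 1. Let $n\asymp r^\beta$ for a rational $\beta>0$, let $p\ge r^2$, and let $A\sim\mathcal D$. If $k/\sqrt r\to\infty$, then each of the following events has probability $o(1)$.*

1. *$A$ satisfies a given polynomial-time sufficient condition for (1).*
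2. *A given polynomial-time lower bound on $\rho_{4k}(A)$, valid for all matrices, is positive.*
3. *For a fixed $\Lambda\ge1$, $A$ satisfies a given polynomial-time sufficient condition for the existence of a decoder $\Delta$, efficient or not, such that*
$$\|x-\Delta(Ax)\|_{\mathrm b1}\le\Lambda\min_{|S|\le k}\|x_{S^c}\|_{\mathrm b1}\quad\text{for all }x.$$

For subgaussian entries and $\sqrt r\ll s\ll r$, the true value of $\rho_s(A/\sqrt m)$ is $1-o(1)$ with high probability [14, Theorem 2]. Under the assumptions of Corollary 1, no efficient algorithm can even certify that it is positive.

For the block RIP, fewer blocks suffice. See Appendix 6.8 for the proof.

**Theorem 2.** *Assume Conjecture 1. Let $n\asymp r^\beta$ for a rational $\beta>0$, let $p\ge r^\gamma$ for some $\gamma>1$, and let $k/\sqrt r\to\infty$. Then every polynomial-time upper bound on $\delta_k$ that is valid for all matrices tends to infinity in probability on $A\sim\mathcal D$.*

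## 4 Construction of the Hard Sensing Matrices

We map a sign matrix $B$ to a sensing matrix in three steps. The null law is sent close to $\mathcal D$, and the planted law is sent to matrices that violate (2).

Choose positive integers $a,b,c$ with $b=\beta a$ and $c=\gamma a$, and put $d=a+2b+c$. Let $N$ be the largest power of two with $N^b\le n$ and $2N^c\le r^\gamma$. Then

$$N^a\le r,\qquad N^a\asymp r,\qquad N^b\asymp n,\qquad P:=N^c\asymp r^\gamma . \tag{3}$$

Let $\theta\to0$ be a sequence with $1/\log r\le\theta\le1$, to be chosen later. Set

$$M=N^{4d},\qquad \kappa=\lceil\theta\sqrt N\,\rceil,\qquad K=\lceil\theta\sqrt M\,\rceil,\qquad \mu=\frac K{\sqrt{2M}}\asymp\theta .$$

We apply Conjecture 1 with $(N_1,N_2,K_1,K_2)=(dN,M,d\kappa,K)$.

### 4.1 From a Bipartite Graph to a Gaussian Tensor

Divide the rows of $B$ into $d$ groups of size $N$. Let $B_{l,t}\in\{\pm1\}^N$ be the part of column $t$ in group $l$. With $G$ an independent standard Gaussian tensor, define

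$$T=\frac1{\sqrt2}\Big(G+\frac1{\sqrt M}\sum_{t=1}^MB_{1,t}\otimes\cdots\otimes B_{d,t}\Big)\in\mathbb R^{N^d}. \tag{4}$$

Under the planted law, let $x_l\in\{0,1\}^N$ indicate the planted rows of group $l$.

**Proposition 2.** *Under the null law, $T$ is within total variation distance $2N^{-d/2}$ of $\mathcal N(0,I)$. Under the planted law, given the planted rows and columns, $T$ is within $3N^{-d/2}$ of $\mathcal N(\mu\,x_1\otimes\cdots\otimes x_d,\,I)$.*

The proof is in Appendix 6.2. The product form of the mean is what lets us concentrate a spike in few blocks while spreading it inside each of them.

### 4.2 From the Tensor to a Block-Sparse Spike

Regard $T$ as a matrix. Its first $a$ indices select a row block and the next $b$ a position in that block. The following $c$ indices select a column block and the last $b$ a position in it. The planted mean becomes $\mu u_0w_0^T$, where

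$$u_0=x_1\otimes\cdots\otimes x_{a+b},\qquad w_0=x_{a+b+1}\otimes\cdots\otimes x_d .$$

Suppose that $\sqrt r\le k=o(r)$. Let $h$ be the largest power of two with $(2\kappa)^ah\le k$. For large $r$ we have $1\le h\le N^a$, so $h$ divides $N^a$. Let $W_h$ be an orthogonal Hadamard matrix with entries $\pm h^{-1/2}$, and let $\Pi$ be a uniformly random permutation matrix of order $N^a$. Multiply $T$ on the left by the orthogonal matrix

$$U=\big((I_{N^a/h}\otimes W_h)\,\Pi\big)\otimes I_{N^b}.$$

Finally, lengthen all row and column blocks from $N^b$ to $n$, and raise the number of row blocks to $r$. Fill the new entries with independent standard Gaussians. Call the result $Y\in\mathbb R^{m\times nP}$.

**Proposition 3.** *Let $Z$ be a standard Gaussian matrix. Under the null law, $Y$ is within total variation distance $o(1)$ of $Z$. Under the planted law, it is within $o(1)$ of a mixture of the laws of $Z+\lambda uw^T$, where $u,w$ are unit vectors and, uniformly over the mixture,*

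$$\|u\|_{\mathrm b0}\le k,\qquad \|u\|_{\mathrm b1}\gtrsim\sqrt k,\qquad \|w\|_{\mathrm b1}\le\sqrt r, \tag{5}$$

$$\lambda\asymp\theta^{1+d/2}\,r^{(\gamma-1)/4}\sqrt m,\qquad \lambda\|w\|_\infty=o(m^{1/4}). \tag{6}$$

The proof is in Appendix 6.3.

### 4.3 From the Spike to a Kernel Vector

The transform $f$ preserves a small shift to first order, as we show in Appendix 6.4.

**Lemma 1.** *For $g\sim\mathcal N(0,1)$, the number $\alpha=\mathbb E[gf(g)]$ is positive. For $|x|\le1$,*

$$|\mathbb Ef(g+x)-\alpha x|\le x^2,\qquad \mathbb Ef(g+x)^2\le2\big(\mathbb Ef(g)^4\big)^{1/2}.$$

For large $r$ we have $p\ge P+5r$. Draw independent matrices $A^{(1)},A^{(3)},A^{(4)}\sim\mathcal D$ with $m$ rows and with $r$, $4r$, and $p-P-5r$ column blocks, respectively. In particular, $A^{(1)}$ is square.

Put $L=A^{(1)}/(3\sqrt m)$ if $\|A^{(1)}\|_2<3\sqrt m$, and $L=0$ otherwise. Let $R$ be the Cholesky factor with $RR^T=I-LL^T$. With a fresh standard Gaussian matrix $Z'$, define

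$$A^{(2)}=f(LY+RZ'),\qquad A=\big[A^{(1)},A^{(2)},A^{(3)},A^{(4)}\big], \tag{7}$$

where $f$ acts entrywise.

**Proposition 4.** *If $Y$ is standard Gaussian, then $A\sim\mathcal D$. Suppose instead that $Y=Z+\lambda uw^T$ for deterministic unit vectors $u,w$, with $\lambda=O(m^{3/4})$ and $\lambda\|w\|_\infty=o(m^{1/4})$. Then, with probability $1-o(1)$, $\operatorname{Ker}(A)$ contains a vector*

$$z=\Big(\frac{\alpha\lambda}{3\sqrt m}\,u,\ -w,\ v,\ 0\Big)\qquad\text{with}\qquad\|v\|_{\mathrm b1}=O_{\mathbb P}(\sqrt r). \tag{8}$$

The proof is in Appendix 6.5.

## 5 Conclusions

Under Conjecture 1, we determined the order of the block-sparsity level that can be verified for i.i.d. subgaussian matrices with $n\asymp r^\beta$, $\beta>0$ rational, and polynomially many blocks $p\ge r^2$. It is $\sqrt{m/n}$. Polynomial-time methods can improve on the verification procedure of Tang and Nehorai by any constant factor, but not by an unbounded one.

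The exact threshold for recovery when $p\ll r^2$ is not settled here. Neither is the logarithmic factor for short blocks, $n\lesssim\log p$. Our results concern i.i.d. ensembles and do not exclude specially designed matrices that are easier to verify.

## 6 Appendix: Proofs

### 6.1 Proof of Proposition 1

For a fixed set $S$ of $t$ blocks, [16, Theorem 5.39 and Remark 5.40] gives

$$\|A_S^TA_S/m-I\|_2\le\max(\epsilon,\epsilon^2),\qquad \epsilon=(C_1\sqrt{tn}+x)/\sqrt m,$$

with probability at least $1-2e^{-c_1x^2}$. The constants depend only on $\mathcal D$. Take $x$ to be a large multiple of $\sqrt{t\log p}$ and use a union bound. For each fixed $t$, with probability $1-o(1)$,

$$\delta_t(A)\le C_0\sqrt{t/r}, \tag{9}$$

where $C_0$ depends only on $\mathcal D$. The choice $H_i=A_i/m$ gives $1/s_*\le\delta_2$, which proves part 1.

For part 2, let $|S|=\ell\ge t\ge2$. Split $\Gamma=A_S^TA_S/m-I$ into its block-diagonal part $\Gamma_0$ and the remainder $\Gamma_1$. For a unit vector $z$ and a uniform $t$-subset $J\subset S$,

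$$\mathbb E\,z_J^T\Gamma z_J=\frac t\ell\,z^T\Gamma_0z+\frac{t(t-1)}{\ell(\ell-1)}\,z^T\Gamma_1z .$$

The left side and the first term on the right are each at most $\delta_tt/\ell$ in absolute value. Hence

$$\delta_\ell\le\delta_t\Big(1+2\,\frac{\ell-1}{t-1}\Big)\le\frac{5\ell}t\,\delta_t .$$

Take $\ell=\max(2k,t)$, and accept when $5\ell\delta_t/t<\sqrt2-1$. This implies (1), and for fixed $t$ it can be checked in polynomial time by enumerating the $t$-subsets. By (9), the tested quantity is at most $10CC_0/\sqrt t+o(1)$ with probability $1-o(1)$. A large constant $t$ therefore suffices. ∎

### 6.2 Proof of Proposition 2

Put $D=N^d$, so that $M=D^4$, and let $\xi_t=B_{1,t}\otimes\cdots\otimes B_{d,t}$. Under the null law, the $\xi_t$ are i.i.d. with mean zero, covariance $I$, and norm $\sqrt D$.

We use Lindeberg's replacement argument [11]. For a Borel set $E$, let $\Psi(y)=\mathbb P(y+G\in E)$. Differentiating the Gaussian density gives

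$$\Big|\frac{d^3}{d\tau^3}\Psi(y+\tau v)\Big|\le\|v\|_2^3\,\mathbb E|g^3-3g|\le\sqrt6\,\|v\|_2^3 .$$

Replace the $\xi_t$, one at a time, by independent standard Gaussian vectors $g_t$. The first two moments agree, and $\mathbb E\|g_t\|_2^3\le(3D^2)^{3/4}$. By Taylor's formula, $\mathbb E\Psi(M^{-1/2}\sum_t\xi_t)$ changes in total by at most

$$M\cdot\frac{\sqrt6}6\,(1+3^{3/4})\,\frac{D^{3/2}}{M^{3/2}}\le2D^{-1/2}.$$

After all replacements, (4) is standard Gaussian. This proves the first claim.

For the second, generate the planted matrix from a null matrix whose tensors are $\xi_t^0$. Let $x=x_1\otimes\cdots\otimes x_d$. Then

$$\frac1{\sqrt M}\sum_t\xi_t=\frac1{\sqrt M}\sum_t\xi^0_t+\frac K{\sqrt M}\,x+e,\qquad e=\frac1{\sqrt M}\sum_{t\text{ planted}}(\xi_t-x-\xi_t^0).$$

The $K$ summands of $e$ are independent and have mean zero. Their entries are bounded by $2$, because $\xi_t$ equals $1$ on the support of $x$. Since $K\le\sqrt M$,

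$$\mathbb E\|e\|_2^2\le 4KD/M\le4/D .$$

Shifting a standard Gaussian vector by $e$ changes its law by at most $\|e\|_2/2$ in total variation. Since $G$ is independent of all other terms, removing $e$ costs at most $D^{-1/2}$. The first claim applies to what remains, after a deterministic shift. ∎

### 6.3 Proof of Proposition 3

Orthogonal multiplication and Gaussian padding preserve standard Gaussian noise. By Proposition 2, it suffices to check (5) and (6), with probability $1-o(1)$ over the planted rows and $\Pi$, for

$$u=\frac{Uu_0}{\|u_0\|_2},\qquad w=\frac{w_0}{\|w_0\|_2},\qquad\lambda=\mu\|u_0\|_2\|w_0\|_2 .$$

Here $u$ and $w$ are padded with zeros.

The number of ones in each $x_l$ is hypergeometric, with mean $\kappa\to\infty$ and variance at most $\kappa$. With probability $1-o(1)$, all $d$ numbers lie in $[\kappa/2,2\kappa]$. We work on this event. For large $r$ we also have $2\kappa\le\sqrt N$.

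The vector $u_0$ has $k_0$ identical non-zero blocks, where $(\kappa/2)^a\le k_0\le(2\kappa)^a$. The choice of $h$ gives

$$4^{-a}k/2\le k_0h\le k .$$

The matrix $U$ mixes blocks within groups of size $h$, so $\|u\|_{\mathrm b0}\le k_0h\le k$.

After the permutation, a given non-zero block shares its group with another one with probability at most $k_0h/N^a=o(1)$. By Markov's inequality, with probability $1-o(1)$ at least $k_0/2$ of them are alone in their groups. Each of these produces $h$ blocks of $u$ of norm $(k_0h)^{-1/2}$. Thus

$$\|u\|_{\mathrm b1}\ge\tfrac12\sqrt{k_0h}\gtrsim\sqrt k .$$

The unit vector $w$ has at most $(2\kappa)^c\le N^{c/2}\le r$ non-zero blocks, since $\gamma\le2$. Hence $\|w\|_{\mathrm b1}\le\sqrt r$, and (5) holds.

Next, $\lambda\asymp\theta\kappa^{d/2}\asymp\theta^{1+d/2}N^{d/4}$. By (3), $N^d\asymp r^{1+\gamma}n^2=r^{\gamma-1}m^2$, which gives the first part of (6). Since $w_0$ has entries in $\{0,1\}$,

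$$\lambda\|w\|_\infty=\mu\|u_0\|_2\le\mu N^{(a+b)/4}\le\mu\,m^{1/4}=o(m^{1/4}).\qquad∎$$

### 6.4 Proof of Lemma 1

For independent standard Gaussians $g,g'$, we have $2\alpha=\mathbb E(g-g')(f(g)-f(g'))$. This is positive because $f$ is non-decreasing and not constant.

Let $\Theta=e^{gx-x^2/2}$. For any integrable $F$ we have $\mathbb EF(g+x)=\mathbb E[F(g)\Theta]$. Since $f(g)$ has mean zero and variance one, the Cauchy–Schwarz inequality gives, for $|x|\le1$,

$$|\mathbb Ef(g+x)-\alpha x|=\big|\mathbb E[f(g)(\Theta-1-gx)]\big|\le\big(e^{x^2}-1-x^2\big)^{1/2}\le x^2 .$$

Likewise, $\mathbb Ef(g+x)^2\le(\mathbb Ef(g)^4)^{1/2}e^{x^2/2}$, and $e^{1/2}<2$. ∎

### 6.5 Proof of Proposition 4

Given $A^{(1)}$, the matrix $V=LZ+RZ'$ has independent Gaussian columns with covariance $LL^T+RR^T=I$. So $V$ is standard Gaussian and independent of $A^{(1)}$. This proves the first claim.

For the second, we use the Bai–Yin laws [2, 3]. They state that for i.i.d. entries with mean zero, variance one, and finite fourth moment, the extreme singular values of an $m\times\tau m$ matrix, with $\tau\ge1$ fixed, are $(\sqrt\tau\pm1+o_{\mathbb P}(1))\sqrt m$. Hence, with probability $1-o(1)$,

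$$L=\frac{A^{(1)}}{3\sqrt m},\qquad \sigma_{\min}(A^{(3)})\ge\frac{\sqrt m}2 . \tag{10}$$

We have $A^{(2)}=f(V+qw^T)$ with $q=\lambda Lu$. Each entry of $A^{(1)}u$ has fourth moment at most $3+\mathbb Ef(g)^4$. Therefore

$$\|q\|_4=O_{\mathbb P}(\lambda m^{-1/4})=O_{\mathbb P}(\sqrt m),\qquad \|q\|_4\|w\|_\infty=o_{\mathbb P}(1). \tag{11}$$

In particular, $|q_iw_j|\le1$ for all coordinates $i,j$, with probability $1-o(1)$.

Condition on such an $A^{(1)}$ and write

$$A^{(2)}w=\alpha q+e'+e'',$$

where $e''$ is $A^{(2)}w$ minus its conditional mean. By Lemma 1 and $\|w\|_2=1$,

$$|e'_i|=\Big|\sum_jw_j\big(\mathbb Ef(g+q_iw_j)-\alpha q_iw_j\big)\Big|\le q_i^2\sum_j|w_j|^3\le q_i^2\|w\|_\infty .$$

By (11), $\|e'\|_2\le\|q\|_4^2\|w\|_\infty=o_{\mathbb P}(\sqrt m)$. The entries of $A^{(2)}$ are conditionally independent, and Lemma 1 bounds their variances. Hence the conditional mean of $\|e''\|_2^2$ is $O(m)$. Altogether, $\|e'+e''\|_2=O_{\mathbb P}(\sqrt m)$.

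Let $v$ be the minimum-norm solution of $A^{(3)}v=e'+e''$. By (10), $\|v\|_2=O_{\mathbb P}(1)$. Since $v$ has $4r$ blocks, $\|v\|_{\mathrm b1}=O_{\mathbb P}(\sqrt r)$. For the vector $z$ in (8),

$$Az=\alpha q-A^{(2)}w+e'+e''=0.\qquad∎$$

### 6.6 Proof of Theorem 1

Put $k_\star=r^{(3-\gamma)/2}$. A $(k,\Lambda)$-verifier is also a verifier for every smaller order. We may therefore lower $k$ so that $k\le k_\star\log r$, keeping $k/k_\star\to\infty$. Then $\sqrt r\le k=o(r)$ for large $r$. Choose

$$\theta=(k_\star/k)^{1/(2d+4)} .$$

This sequence tends to zero and is at least $1/\log r$, and $\theta^{1+d/2}=(k_\star/k)^{1/4}$.

Given $B$, construct $A$ as in Section 4 and run the verifier on it. All sizes are polynomial in $r$, so this is a polynomial-time test.

Under the null law, Propositions 3 and 4 show that $A$ is within total variation distance $o(1)$ of $A\sim\mathcal D$. The test therefore accepts with the same probability as the verifier does on $A\sim\mathcal D$, up to $o(1)$.

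Under the planted law, we may replace $Y$ by the mixture of Proposition 3, at a cost of $o(1)$. Fix any sequence of components of this mixture. By (6), $\lambda=O(r^{1/4}\sqrt m)=O(m^{3/4})$, so Proposition 4 applies. Let $z$ be the kernel vector (8), and let $S$ be the block support of $u$ among the blocks of $A^{(1)}$. Then $|S|\le k$, and (5) and (6) give

$$\|z_S\|_{\mathrm b1}\gtrsim\Big(\frac{k_\star}k\Big)^{1/4}r^{(\gamma-1)/4}\sqrt k=\Big(\frac k{k_\star}\Big)^{1/4}\sqrt r,$$

$$\|z_{S^c}\|_{\mathrm b1}=\|w\|_{\mathrm b1}+\|v\|_{\mathrm b1}=O_{\mathbb P}(\sqrt r).$$

Since $k/k_\star\to\infty$, condition (2) fails with probability $1-o(1)$. The sequence of components was arbitrary, so the same holds for the mixture. The test thus accepts under the planted law with probability $o(1)$.

By Conjecture 1, it also accepts under the null law with probability $o(1)$. ∎

### 6.7 Proof of Corollary 1

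It suffices to show that each condition defines a verifier, and then to apply Theorem 1 with $\gamma=2$.

1. Condition (1) implies (2) with $\Lambda=1$.
2. A kernel vector violating (1) satisfies $\|z\|_{\mathrm b1}\le2\|z_S\|_{\mathrm b1}\le2\sqrt k\,\|z\|_2$, which forces $\rho_{4k}(A)=0$. So a positive lower bound on $\rho_{4k}$ implies (1).
3. Taking $x=0$ gives $\Delta(0)=0$. Taking $x=z\in\operatorname{Ker}(A)$ then gives $\|z\|_{\mathrm b1}\le\Lambda\|z_{S^c}\|_{\mathrm b1}$ for all $|S|\le k$, which implies (2). ∎

### 6.8 Proof of Theorem 2

We may take $\gamma\in(1,2]$ rational. Since $\delta_k$ is non-decreasing in $k$, we may also assume $k\le\sqrt r\log r$. Choose $\theta=(\sqrt r/k)^{1/(2d+4)}$.

Regard $T$ as a matrix as in Section 4.2, but do not multiply by $U$. Pad it with Gaussians to size $m\times np$, respecting the blocks, and apply $f$ entrywise to obtain $A$. Under the null law, $A$ is within total variation distance $o(1)$ of $A\sim\mathcal D$.

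Under the planted law, replace $T$ by the Gaussian tensor of Proposition 2. As in Appendix 6.3, we may assume that every $x_l$ has between $\kappa/2$ and $2\kappa$ ones. The entries of $A$ on the support of $u_0w_0^T$ are then independent copies of $f(g+\mu)$. By Lemma 1, they have bounded variance and mean at least $\alpha\mu-\mu^2\gtrsim\theta$.

The vector $w_0$ has at least $(\kappa/2)^c\gtrsim r^{\gamma/2}/(\log r)^c$ non-zero blocks, which exceeds $k$ for large $r$. Let $w'$ be its restriction to $k$ of these blocks, normalized to unit length, and let $u'=u_0/\|u_0\|_2$. Then $u'^TAw'$ has variance $O(1)$, and its mean is at least a constant times

$$\theta\,\kappa^{(a+2b)/2}\sqrt k\ \gtrsim\ \theta^{1+d/2}(rn^2)^{1/4}\sqrt k=\Big(\frac k{\sqrt r}\Big)^{1/4}\sqrt m .$$

Consequently, $\delta_k(A)\ge\|Aw'\|_2^2/m-1\to\infty$ in probability.

Fix any constant $C$, and consider the test that accepts when the given upper bound on $\delta_k(A)$ is at most $C$. It accepts under the planted law with probability $o(1)$. By Conjecture 1, the same holds under the null law, and hence for $A\sim\mathcal D$. ∎
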